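# Compressed sensing of a quantized Gaussian field over finite fields: exact asymptotics of the number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth Gaussian field is observed by $N$ one-bit sensors placed at random in a disk. Li, Bassi and Kieffer showed that this source has zero entropy rate. We determine how many finite-field measurements it needs. Its self-information is almost surely $(\kappa/2+o(1))\ln^2N$, where $\kappa$ is the electrostatic capacity of the real zero line of the field inside its complex zero curve. We prove that $\kappa$ is almost surely positive when the field changes sign, and that it takes arbitrarily small and arbitrarily large values. Matching necessary and sufficient conditions follow for sparse sensing matrices and noisy links. There is no sharp threshold: on the scale $\ln^2N$, the error probability converges to the tail of the distribution of $\kappa$.

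## I. Introduction

In Bayesian compressed sensing over a finite field, a random vector of length $N$ is estimated from $M$ random linear combinations of its entries. The model describes data collection by network coding in a sensor network. Sparse sources were analyzed in [1], [2]. Li, Bassi and Kieffer [3] treated stationary ergodic sources. Without sensing noise, the critical ratio $M/N$ is the entropy rate divided by the capacity of one link.

Appendix B of [3] considers a concrete physical source. Sensors are dropped uniformly in a disk, and each records the sign of a Gaussian field with covariance $e^{-\lambda d^2}$ at distance $d$. The entropy rate is shown to be zero, which suggests only that $M=o(N)$. This paper asks how many measurements that source really needs.

Earlier work gives upper bounds on its entropy. The nearest-neighbor argument of [3], made quantitative, gives $O(\sqrt N\ln N)$. Related one-dimensional sampling problems are studied in [4], [5]. A much better bound comes from describing the whole field to precision $N^{-O(1)}$. Kühn's estimates for the Gaussian kernel [6] then give $O(\ln^3N/(\ln\ln N)^2)$. Those estimates are sharp for the field, but the signs depend only on its zero line. The entropy of classes of analytic functions [7] suggests an upper bound of order $\ln^2N$ for that line. It gives no lower bound, because zero lines of entire functions are very special analytic curves. To our knowledge, the order of growth has not been determined before.

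We obtain the order and the constant. Let $\imath_N$ be the self-information of the $N$ bits given the sensor positions. The field extends to $\mathbb C^2$, where its zero set is a Riemann surface $Z$. Let $\kappa$ be the capacity, within $Z$, of the real zero line in the disk. Then

$$\frac{\imath_N}{\ln^2N}\longrightarrow\frac\kappa2\qquad\text{almost surely and in }L^1. \tag{1}$$

The variable $\kappa$ is almost surely positive when the zero line is nonempty. If $C_u$ is the link capacity and $MC_u/\ln^2N\to\rho$, the error probability of maximum *a posteriori* (MAP) decoding satisfies

$$P_{\rm e}\longrightarrow\Pr\{\kappa>2\rho\} \tag{2}$$

at every continuity point $\rho>0$ of the right side. This limit is positive for every finite $\rho$.

Several ideas are borrowed. The link between capacity and the widths of classes of bounded analytic functions is classical [8], [9]; see [10] for its history. Here the functions are entire and are restricted to a transcendental curve, so an $L^2$ extension theorem is also needed. Extension from hypersurfaces to the Bargmann–Fock space was studied in [11], under a uniform flatness hypothesis that we do not assume. Our positivity proof is modeled on Yamaguchi's principle that, in a Stein family of Riemann surfaces, parabolic fibers are exceptional unless all fibers are parabolic [12]. The use of shifted small-ball probabilities follows [13], and the coding arguments use the information-spectrum method [14].

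Section II sets up the model and defines $\kappa$. Section III studies the restriction of entire functions to the zero line. Section IV proves that $\kappa$ is positive. Section V proves (1), Section VI proves (2), and Section VII concludes.

## II. System Model and Problem Setup

Logarithms are natural and $L=\ln N$. The letters $C$ and $c$ denote positive constants that may change from line to line. $B_R$ is the ball of radius $R$ about the origin of $\mathbb C^2$.

### A. The source model

Fix $\lambda>0$, put $r=\sqrt{2\lambda}$, and let $D=\{x\in\mathbb R^2:|x|\le r\}$. With $\xi_\alpha$ independent standard real Gaussian variables, define

$$F(z)=\sum_{\alpha\in\mathbb N^2}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z\in\mathbb C^2 .$$

On $\mathbb R^2$, the Bargmann–Fock field $e^{-|x|^2/2}F(x)$ has covariance $e^{-|x-x'|^2/2}$. After rescaling $D$ to the unit disk, it is the field of [3, App. B].

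The positions $S_1,S_2,\dots$ are independent, uniform in $D$, independent of $F$, and known to the sink. Sensor $n$ holds $\Theta_n=1_{F(S_n)\ge0}$, and

$$\imath_N=-\ln p(\Theta^N\mid S^N).$$

Let $\mathcal F$ be the Hilbert space of entire functions with orthonormal basis $z^\alpha/\sqrt{\alpha!}$ and norm $\|\cdot\|$. Its elements satisfy $|h(z)|\le e^{|z|^2/2}\|h\|$. Those with real coefficients form the Cameron–Martin space $\mathcal F_{\mathbb R}$ of $F$.

### B. The sensing model and MAP decoding

The bits are viewed as elements of $\mathbb F_Q$. The sink knows $A\in\mathbb F_Q^{M\times N}$ and receives

$$y^M=A\Theta^N+u^M .$$

As in [3], the entries of $A$ are independent. Each is zero with probability $1-\gamma$ and otherwise uniform on $\mathbb F_Q\setminus\{0\}$, where $0<\gamma\le1-Q^{-1}$. We allow $\gamma$ to depend on $N$. The noise is iid with a fixed law $p_u$ such that

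$$C_u=\ln Q-H(p_u)>0 .$$

The matrix, the noise and the pair $(F,S^N)$ are independent. $P_{\rm e}$ is the probability that the MAP estimate of $\Theta^N$ from $(y^M,A,S^N)$ is wrong. Sensing noise is discussed in Section VI-C.

### C. The nodal capacity

For an entire function $f$, write $Z(f)=\{z\in\mathbb C^2:f(z)=0\}$ and $\Gamma(f)=Z(f)\cap D$. Call $f$ *admissible* if it is real on $\mathbb R^2$, satisfies $|f(z)|\le Ce^{|z|^2}$, and has $\nabla f\ne0$ on $Z(f)$. Call it *regular* if, in addition, its real zero set meets $\partial D$ transversally. In that case $\Gamma(f)$ is a finite, possibly empty, union of nondegenerate compact analytic arcs.

**Lemma 1.** *Almost surely, $F$ is regular.*

The proof is in Appendix A. For a compact subset $K$ of a Riemann surface $W$, not necessarily connected, let

$$\operatorname{cap}(K;W)=\frac1{2\pi}\inf\int_W|\nabla\chi|^2\,dA ,$$

where $\chi$ ranges over compactly supported Lipschitz functions with $\chi\ge1$ on $K$. The *nodal capacity* of a regular $f$ is the finite number

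$$\kappa(f)=\operatorname{cap}(\Gamma(f);Z(f)),$$

and $\kappa$ alone means $\kappa(F)$.

We use two classical facts [15], in which $K$ is a nonempty finite union of nondegenerate compact analytic arcs.

* **(P1)** Capacity is additive over the components of $W$. A component meeting $K$ contributes a positive amount exactly when it is *hyperbolic*, that is, has a Green function. Along an exhaustion by relatively compact open sets $W'\supset K$, $\operatorname{cap}(K;W')$ decreases to $\operatorname{cap}(K;W)$.
* **(P2)** Suppose all components of $W$ are hyperbolic. Let $g_W\ge0$ be the Green function, with singularity $-\ln|\zeta|$, and set it to zero between different components. There is a probability measure $\mu$ on $K$ such that $\int g_W(z,p)\,d\mu(p)=1/\operatorname{cap}(K;W)$ for every $z\in K$.

On regular functions, $\kappa(f)$ is upper semicontinuous for locally uniform convergence, and hence measurable. Indeed, a smooth test function exceeding $1$ on $\Gamma(f)$ extends to a compactly supported function on $\mathbb C^2$, and the zero surfaces converge smoothly on its support.

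## III. Restriction of Entire Functions to the Nodal Line

This section is deterministic.

**Proposition 1 (Singular values).** *Let $f$ be regular with $\kappa(f)>0$. The singular values $s_1\ge s_2\ge\cdots$ of the restriction map $\mathcal F\to L^2(\Gamma(f))$, with respect to arc length, satisfy*

$$s_m=e^{-m/\kappa(f)+o(m)} .$$

The two inequalities come from the next two lemmas.

### A. Upper bound

**Lemma 2.** *Let $f$ be regular, with $\Gamma=\Gamma(f)$ nonempty, and let $b>\kappa(f)$. For all large $m$, there is a subspace of $\mathcal F$ of codimension at most $m$ on which $\sup_\Gamma|h|\le e^{-m/b}\|h\|$.*

*Proof.* By (P1), choose a smoothly bounded open set $W$ with $\Gamma\subset W\Subset Z(f)$, and a number $b'$ with $\operatorname{cap}(\Gamma;W)<b'<b$. Let $\mu$ be given by (P2). By Dini's theorem, there is $T$ such that $\int\min(g_W(z,p),T)\,d\mu(p)>1/b'$ on $\Gamma$.

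Choose $m$-tuples $p_1,\dots,p_m\in\Gamma$ whose empirical measures converge to $\mu$. The truncated kernel is continuous, so $\sum_ig_W(\cdot,p_i)\ge m/b'$ on $\Gamma$ for large $m$.

Require $h|_{Z(f)}$ to vanish at the $p_i$, counted with multiplicity. Then $\ln|h|+\sum_ig_W(\cdot,p_i)$ is subharmonic on $W$. The maximum principle gives

$$\sup_\Gamma|h|\le e^{-m/b'}\sup_W|h|\le Ce^{-m/b'}\|h\| .\qquad\blacksquare$$

### B. Lower bound

Two published results are needed.

*Hörmander's estimate* [16, Ch. 5]. Let $Y$ be an open Riemann surface with area form $dA$, and let $\psi$ be subharmonic with $i\partial\bar\partial\psi\ge\epsilon\,dA$. For every $(1,1)$-form $v$ with $\int|v|^2e^{-\psi}dA<\infty$, there is a $(1,0)$-form $w$ with $\bar\partial w=v$ and

$$\int|w|^2e^{-\psi}dA\le C\epsilon^{-1}\int|v|^2e^{-\psi}dA .$$

*The Ohsawa–Takegoshi theorem*, in the form of [17]. If $f$ is admissible, every holomorphic $\varphi$ on $Z(f)\cap B_R$ for which the right side below is finite has a holomorphic extension $\tilde\varphi$ to $B_R$ with

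$$\int_{B_R}|\tilde\varphi|^2\le C\sup_{B_R}|f|^2\int_{Z(f)\cap B_R}\frac{|\varphi|^2}{|\nabla f|^2}\,dA. \tag{3}$$

In both statements $C$ is an absolute constant.

**Lemma 3 (Interpolation).** *Let $f$ be admissible, and let $K\subset Z(f)\cap D$ be a finite union of nondegenerate compact analytic arcs with $\kappa_0=\operatorname{cap}(K;Z(f))>0$. For large $m$, there are $p_1,\dots,p_m\in K$ and $h_1,\dots,h_m\in\mathcal F$ such that*

$$h_j(p_i)=\delta_{ij},\qquad \max_j\|h_j\|\le e^{m/\kappa_0+o(m)} .$$

*Proof.* Let $Y$ be the union of the hyperbolic components of $Z(f)$ that meet $K$, and put $g=g_Y$. By (P1), we may replace $K$ by $K\cap Y$. Set

$$n=\lceil m/\sqrt{\ln m}\,\rceil,\qquad R=\sqrt{n+2}.$$

Thus $R^2=o(m)$, whereas $(n\ln R)/m\to\infty$.

*Step 1: the points.* Let $p_1,\dots,p_m$ minimize $\sum_{i\ne j}g(p_i,p_j)$ on $K^m$. They are distinct. Each $p_j$ minimizes $U_j=\sum_{i\ne j}g(\cdot,p_i)$ on $K$, so (P2) gives

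$$U_j(p_j)\le\int U_j\,d\mu\le m/\kappa_0. \tag{4}$$

*Step 2: a holomorphic form on the curve.* Cover $K$ by finitely many coordinate disks $\{|\zeta|<1\}$ whose charts extend to relatively compact disks $\{|\zeta|<4\}$ in $Y$. These lie in $B_R$ for large $m$. Fix $j$ and a chart with $|\zeta(p_j)|<1$.

In this chart there is a holomorphic function $b$ with $|b|=e^{-U_j}\le1$. Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $|\zeta|\le2$ and supported in $|\zeta|\le3$. On $Y\cap B_R$, with the Euclidean metric, put

$$v=\bar\partial(\chi b\,d\zeta),\qquad \psi=-2U_j-2g(\cdot,p_j)+|z|^2/R^2 .$$

The form $v$ is supported in $2\le|\zeta|\le3$. There $|v|^2e^{-\psi}\le Ce^{2g(\cdot,p_j)}\le C$, uniformly in $j$ and $m$. Hörmander's estimate gives $w$ with $\bar\partial w=v$ and $\int|w|^2e^{-\psi}dA\le CR^2$.

The form $w$ is smooth, and $e^{-\psi}$ is not integrable near any $p_i$. Hence $w(p_i)=0$ for all $i$. Also $\psi\le1$. The holomorphic form $\beta=\chi b\,d\zeta-w$ therefore vanishes at $p_i$ for $i\ne j$, equals $b(p_j)d\zeta$ at $p_j$, and satisfies $\int|\beta|^2dA\le CR^2$. Extend it by zero to the rest of $Z(f)\cap B_R$.

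*Step 3: extension to the ball.* The form $\sigma=dz_1/\partial_2f=-dz_2/\partial_1f$ is holomorphic and nowhere zero on $Z(f)$. Its pointwise norm is a constant multiple of $1/|\nabla f|$. So $\varphi=\beta/\sigma$ satisfies $\int|\varphi|^2|\nabla f|^{-2}dA\le CR^2$, and (4) gives $|\varphi(p_j)|\ge ce^{-m/\kappa_0}$.

Extend $\varphi$ by (3) and divide by $\varphi(p_j)$. This gives $\varphi_j$, holomorphic in $B_R$, with

$$\varphi_j(p_i)=\delta_{ij},\qquad\|\varphi_j\|_{L^2(B_R)}\le CRe^{R^2}e^{m/\kappa_0}=e^{m/\kappa_0+o(m)} .$$

*Step 4: truncation.* Let $P_j$ be the Taylor polynomial of $\varphi_j$ of degree $n$. Monomials are orthogonal in both $L^2(B_R)$ and $\mathcal F$. For $|\alpha|\le n$,

$$\int_{B_R}|z^\alpha|^2=\frac{\pi^2\alpha!\,R^{2|\alpha|+4}}{(|\alpha|+2)!}\ge\alpha!=\|z^\alpha\|^2 .$$

Hence $\|P_j\|\le\|\varphi_j\|_{L^2(B_R)}$. Cauchy's estimates in $B_{R/2}$ give

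$$\sup_D|\varphi_j-P_j|\le C(2r/R)^{n}\|\varphi_j\|_{L^2(B_R)}=o(1/m).$$

The matrix $(P_j(p_i))$ thus differs from the identity by $o(1/m)$ in each entry. Its inverse has bounded absolute row and column sums. Applying this inverse to the $P_j$ gives the $h_j$. $\blacksquare$

*Proof of Proposition 1.* The upper bound follows from Lemma 2 and the min–max principle. For the lower bound, the one-dimensional Gagliardo–Nirenberg inequality gives, for each $\eta\in(0,1)$, an integer $k\ge1$ with

$$\sup_\Gamma|h|\le C\|h\|_{L^2(\Gamma)}^{1-\eta}\|h\|_{C^k(D)}^{\eta}. \tag{5}$$

Apply Lemma 3 with $K=\Gamma$. On the $m$-dimensional span of the $h_j$, we have $\|h\|\le e^{m/\kappa(f)+o(m)}\sup_\Gamma|h|$. Since $\|h\|_{C^k(D)}\le C\|h\|$, (5) yields $s_m^{1-\eta}\ge e^{-m/\kappa(f)-o(m)}$. Let $\eta\to0$. $\blacksquare$

## IV. Positivity of the Nodal Capacity

Algebraic curves are not hyperbolic, so $\kappa(f)=0$ for every regular polynomial. Positivity therefore cannot be obtained by approximating $F$ with polynomials.

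**Proposition 2 (Distribution of $\kappa$).**

1. *Almost surely, $\kappa>0$ if and only if $\Gamma(F)\ne\emptyset$.*
2. *For every $a>0$, both $\Pr\{0<\kappa<a\}$ and $\Pr\{\kappa>a\}$ are positive.*

The proof spreads positivity from one explicit function,

$$f_*(z)=e^{z_1}+e^{z_2}-2 .$$

Its zero set consists of the points $(\log2w,\log2(1-w))$, over all branches. It is thus the maximal abelian cover of $\mathbb C\setminus\{0,1\}$. Lyons and McKean [18] and McKean and Sullivan [19] proved that this surface is hyperbolic. Real translates of $f_*$ and their finite products lie in $\mathcal F_{\mathbb R}$, since they are finite sums of exponentials.

**Lemma 4 (Capacity along a family).** *Let $f$, $K$ and $\kappa_0$ be as in Lemma 3. Let $V\subset\mathbb C$ be a bounded convex domain containing $0$, let $I\subset V\cap(0,\infty)$ be a compact interval, and let $\omega$ be the harmonic measure of $V\setminus I$ at $0$. Let $\Phi:V\times K\to\mathbb C^2$ be bounded and holomorphic in its first variable, with $\Phi(0,q)=q$.*

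*Let $a\ge0$ and let $T\subset I$ be a Borel set. Suppose that for each $t\in T$ there is a regular $f_t$ with $\Phi(t,K)\subset\Gamma(f_t)$ and $\kappa(f_t)\le a$. Then*

$$\omega(T)\le2a/\kappa_0 .$$

*Proof.* Take $p_i$ and $h_j$ from Lemma 3, and consider the $m\times m$ matrix

$$J_m(t)=\big(h_j(\Phi(t,p_i))/\|h_j\|\big)_{i,j}.$$

Its entries are holomorphic and bounded by a constant $C$ independent of $m$. Hence

$$u_m(t)=m^{-2}\ln\big(|\det J_m(t)|/(Cm)^m\big)$$

is subharmonic and nonpositive on $V$. Since $J_m(0)$ is diagonal, $u_m(0)\ge-1/\kappa_0-o(1)$.

Fix $t\in T$ and $b>a$. By Lemma 2 for $f_t$ and the min–max principle, the $(k+1)$-th singular value of $J_m(t)$ is at most $me^{-k/b}$ for $k\ge k_0(t,b)$. All its singular values are at most $Cm$. Multiplying them gives $\limsup_mu_m(t)\le-1/(2b)$.

Subharmonicity gives $u_m(0)\le\int_Tu_m\,d\omega$. By Fatou's lemma, $-1/\kappa_0\le-\omega(T)/(2b)$. Let $b\downarrow a$. $\blacksquare$

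On $I$, the measure $\omega$ has the same null sets as Lebesgue measure. So when $a=0$, the lemma says that $T$ is Lebesgue-null.

*Proof of Proposition 2, part 1.* Let $\mathcal N$ be the set of regular $f$ with $\Gamma(f)\ne\emptyset$ and $\kappa(f)=0$. Let $\mathcal D$ be the countable family of functions $\pm f_*(\cdot-w)$ with $w\in\mathbb Q^2$. We claim that for each $f\in\mathcal N$ there is $f_0\in\mathcal D$ such that

$$f+sf_0\notin\mathcal N\quad\text{for almost every }s>0. \tag{6}$$

Choose $p\in\Gamma(f)$ in the interior of $D$, and a coordinate vector $\mathbf e$ with $\partial_{\mathbf e}f(p)\ne0$. Let $\epsilon$ be the sign of this derivative. Consider the equation in $\tau$

$$(1-t)\,\epsilon f_*(q+\tau\mathbf e-w)+t\,f(q+\tau\mathbf e)=0 .$$

For $q=w=p$, it has the root $\tau=0$, with derivative $(1-t)\epsilon+t\,\partial_{\mathbf e}f(p)$. This derivative is nonzero on the closure of a thin convex neighborhood $V$ of $[0,1]$. For real $q,w$ close to $p$, the implicit function theorem therefore gives a unique small root $\tau(t,q)$. It is holomorphic in $t\in V$ and real for real $t$.

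Fix such a rational $w$ and put $f_0=\epsilon f_*(\cdot-w)$. Let $K$ be a short real arc of $Z(f_0)$ through $w$. It has positive capacity, because $Z(f_0)$ is hyperbolic. Put

$$\Phi(t,q)=q+\tau(t,q)\mathbf e,\qquad f_t=(1-t)f_0+tf .$$

Then $\Phi(0,q)=q$, and $\Phi(t,K)\subset\Gamma(f_t)$ for $t\in[0,1]$. Apply Lemma 4 to $f_0$, with $a=0$ and $I=[\delta,1]$ for each $\delta>0$. It shows that $f_t\notin\mathcal N$ for almost every $t\in(0,1]$. Since $f_t=t(f+\frac{1-t}tf_0)$, this proves (6).

Let $\mathcal N(f_0)$ be the measurable set of $f\in\mathcal N$ satisfying (6). For any $f'$, the set $\Sigma=\{s:f'+sf_0\in\mathcal N(f_0)\}$ meets $(s,\infty)$ in a null set for each $s\in\Sigma$. Hence $\Sigma$ is null.

Because $f_0\in\mathcal F_{\mathbb R}$, we can write $F=F'+\xi f_0$, with $\xi$ a nondegenerate Gaussian variable independent of $F'$. Thus $\Pr\{F\in\mathcal N(f_0)\}=0$. Summing over $\mathcal D$ proves part 1.

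*Part 2.* The function $z_1$ is regular, changes sign in $D$, and has zero nodal capacity. Each of its neighborhoods has positive probability. Upper semicontinuity and part 1 give $\Pr\{0<\kappa<a\}>0$.

Now suppose that $\kappa\le a$ almost surely. Fix a real arc $K_*\subset Z(f_*)$ within distance $r/4$ of the origin, of capacity $\kappa_*>0$. Choose distinct real points $w_j=(b_j,b_j)$ with $|w_j|\le r/4$, for $1\le j\le k$, and put

$$f_0=\prod_{j=1}^kf_*(\cdot-w_j),\qquad K=\bigcup_{j=1}^k(K_*+w_j).$$

The curves $e^{z_1}+e^{z_2}=2e^{b_j}$ are disjoint. So $f_0$ is admissible, $\partial_1f_0\ne0$ on $K$, and $\operatorname{cap}(K;Z(f_0))=k\kappa_*$.

By the Cameron–Martin and Fubini theorems, there is a realization $f$ of $F$ such that $f_t=f_0+tf$ is regular with $\kappa(f_t)\le a$ for almost every $t>0$. Solving for the first coordinate gives a map $\Phi$ as in Lemma 4 on some small disk $V=\{|t|<3\delta\}$. Take $I=[\delta,2\delta]$. By scaling, $\omega(I)$ is a positive absolute constant. Lemma 4 bounds it by $2a/(k\kappa_*)$, which is impossible for large $k$. $\blacksquare$

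## V. Information Content of the Source

**Proposition 3 (Self-information and entropy).** *The convergence (1) holds. In particular,*

$$H(\Theta^N\mid S^N)\sim\tfrac12\,\mathbb E[\kappa]\,\ln^2N,\qquad 0<\mathbb E[\kappa]<\infty .$$

*Proof.* Condition on $F$, and write $\Gamma=\Gamma(F)$. Constants may now depend on $F$. Let $G$ be an independent copy of $F$. Then

$$e^{-\imath_N}=\Pr\nolimits_G\{G\text{ and }F\text{ give the same bits at }S_1,\dots,S_N\}. \tag{7}$$

If $\Gamma=\emptyset$, this is at least $\Pr\{G>0\text{ on }D\}>0$, so $\imath_N$ is bounded. By Proposition 2, we may otherwise assume $\kappa>0$. Fix $\eta\in(0,1/4)$.

*Step 1: small balls.* We claim that

$$\ln\Pr\nolimits_G\{\|G\|_{L^2(\Gamma)}\le e^{-t}\}\sim-\kappa t^2/2\qquad(t\to\infty). \tag{8}$$

The squared norm has the law of $\sum_ms_m^2\zeta_m^2$, with $\zeta_m$ independent standard Gaussian variables. So the probability is at most $\prod_{m\le\kappa t}(e^{-t}/s_m)$.

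For the other direction, let $m_0=\lceil2\kappa t\rceil$. By Proposition 1 and Markov's inequality, the terms with $m>m_0$ sum to at most $e^{-2t}/2$ with probability tending to one. Requiring also $s_m|\zeta_m|\le e^{-t}/\sqrt{2m_0}$ for $m\le m_0$ gives the lower bound

$$\tfrac12\prod_{m\le m_0}c\,m_0^{-1/2}\min(1,e^{-t}/s_m).$$

By Proposition 1, both products have logarithm $-\sum_m(t-m/\kappa)_++o(t^2)$. This proves (8).

*Step 2: lower bound on $\imath_N$.* Cut $\Gamma$ into arcs of length between $\ell=N^{-\eta}$ and $2\ell$. On each side of each arc, take the normal strip of width $N^{-1+2\eta}$. Its intersection with $D$ has area at least $cN^{-1+\eta}$; at the boundary this uses transversality.

The probability that some strip contains no sensor is at most $CN^\eta e^{-cN^\eta}$. Almost surely, then, all strips contain sensors for large $N$.

The function $F$ has opposite signs on the two sides of an arc. Suppose $G$ gives the same bits as $F$. By the mean value and intermediate value theorems, each arc contains a point where $|G|\le CN^{-1+2\eta}\|G\|_{C^1(D)}$.

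Let $k=\lceil1/\eta\rceil$. Near any point of $\Gamma$, take such points on $k$ alternate arcs. Their mutual distances along $\Gamma$ lie between $\ell$ and $C\ell$. Lagrange interpolation in arc length gives

$$\sup_\Gamma|G|\le C\,(N^{-1+2\eta}+\ell^k)\,\|G\|_{C^k(D)} .$$

Gaussian concentration gives $\Pr\{\|G\|_{C^k(D)}>L^2\}\le e^{-cL^4}$. Thus, for large $N$,

$$e^{-\imath_N}\le\Pr\nolimits_G\{\|G\|_{L^2(\Gamma)}\le N^{-1+3\eta}\}+e^{-cL^4}.$$

By (8), $\liminf\imath_N/L^2\ge(1-3\eta)^2\kappa/2$.

*Step 3: upper bound on $\imath_N$.* Regularity gives $c_0>0$ with $|F(x)|\ge c_0\operatorname{dist}(x,\Gamma)$ on $D$. Hence $\Pr\{|F(S_n)|\le n^{-1-\eta}\mid F\}\le Cn^{-1-\eta}$. By the Borel–Cantelli lemma, almost surely $\min_{n\le N}|F(S_n)|>N^{-1-\eta}$ for large $N$.

Suppose that

$$\sup_\Gamma|G|\le\tfrac12N^{-1-\eta},\qquad\sup_D|\nabla(G-F)|\le\tfrac12c_0. \tag{9}$$

Integrating from the nearest point of $\Gamma$ gives $|G-F|\le\frac12N^{-1-\eta}+\frac12|F|$ on $D$. So $G$ and $F$ give the same bits.

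Let $F_n$ be the Taylor polynomial of $F$ of degree $n=\lceil L/\sqrt{\ln L}\rceil$. The strong law of large numbers gives $\|F_n\|^2=O(n^2)=o(L^2)$. Cauchy's estimates in $B_{\sqrt n}$ give

$$\|F-F_n\|_{C^1(D)}\le Ce^n\big((r+1)/\sqrt n\big)^n,$$

which is eventually smaller than any power of $1/N$.

With $k$ now taken from (5), and $c_1>0$ small, define

$$\mathcal S=\{h:\|h\|_{L^2(\Gamma)}\le N^{-(1+2\eta)/(1-\eta)}\}\cap\{h:\|h\|_{C^k(D)}\le c_1\}.$$

By (5), every $G\in F_n+\mathcal S$ satisfies (9) for large $N$. Since $\mathcal S$ is symmetric, the Cameron–Martin formula gives

$$\Pr\{G\in F_n+\mathcal S\}\ge e^{-\|F_n\|^2/2}\Pr\{G\in\mathcal S\}.$$

The Gaussian correlation inequality [20] states that symmetric convex sets are positively correlated under a centered Gaussian measure. Apply it to the two sets defining $\mathcal S$. The second has a fixed positive probability, and the first is governed by (8). Therefore

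$$\limsup\frac{\imath_N}{L^2}\le\Big(\frac{1+2\eta}{1-\eta}\Big)^2\frac\kappa2 .$$

Letting $\eta\to0$ along a sequence proves almost sure convergence.

*Step 4: the mean.* Lemma 5 in Appendix B shows that $\imath_N/L^2$ is bounded in mean square. This gives $L^1$ convergence and $\mathbb E[\kappa]<\infty$. Proposition 2 gives $\mathbb E[\kappa]>0$. $\blacksquare$

## VI. Necessary and Sufficient Conditions for Recovery

In Propositions 4 and 5, assume that $MC_u/L^2\to\rho\in(0,\infty)$. For $\eta>0$, let $\mathcal U$ be the set of noise vectors with $|M^{-1}\ln p(u^M)+H(p_u)|\le\eta$. Its probability tends to one.

### A. Necessary condition

**Proposition 4 (Lower bound on $P_{\rm e}$).** *For any sparsity factor, $\liminf P_{\rm e}\ge\Pr\{\kappa>2\rho\}$.*

*Proof.* Fix $\varepsilon>0$ and condition on $(S^N,A)$. Each of the $Q^M$ values of $y^M$ comes from at most one correctly decoded pair $(\theta^N,u^M)$. Therefore

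$$\Pr\{\text{no error},\ \imath_N>(\rho+\varepsilon)L^2,\ u^M\in\mathcal U\}\le e^{M(C_u+\eta)-(\rho+\varepsilon)L^2}.$$

This tends to zero for small $\eta$. Apply Proposition 3 and let $\varepsilon\to0$. $\blacksquare$

### B. Sufficient condition

**Proposition 5 (Upper bound on $P_{\rm e}$).** *If $\gamma\ln N\to\infty$, then $\limsup P_{\rm e}\le\Pr\{\kappa\ge2\rho\}$.*

*Proof.* Since MAP decoding is optimal, it suffices to analyze one decoder. Fix $\varepsilon\in(0,\rho)$. Our decoder maximizes the likelihood over

$$\mathcal T=\{\theta^N:p(\theta^N\mid S^N)\ge e^{-(\rho-\varepsilon)L^2}\},$$

a set with at most $e^{(\rho-\varepsilon)L^2}$ elements. By Proposition 3,

$$\limsup\Pr\{\Theta^N\notin\mathcal T\}\le\Pr\{\kappa\ge2(\rho-\varepsilon)\}.$$

Let the true vector be $\theta\in\mathcal T$, and let $\theta'$ be at Hamming distance $d$ from it. By [3, App. A], the entries of $A(\theta-\theta')$ are independent with law

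$$a^d\delta_0+(1-a^d)\,\mathrm{Unif}(\mathbb F_Q),\qquad a=1-\frac{\gamma}{1-Q^{-1}}\le e^{-\gamma}.$$

As in [3], we split the competitors by distance. Fix a large constant $B$.

Suppose $\gamma d\ge B$ and $u^M\in\mathcal U$. For $\theta'$ to win or tie, $u^M+A(\theta-\theta')$ must be one of at most $e^{M(H(p_u)+\eta)}$ vectors. Each is hit with probability at most $(Q^{-1}+e^{-B})^M$. These competitors contribute at most

$$\exp\big((\rho-\varepsilon)L^2-M(C_u-\eta-Qe^{-B})\big),$$

which tends to zero for small $\eta$ and large $B$.

Suppose $\gamma d<B$. Put $b=Q^{-1}\big(\sum_q\sqrt{p_u(q)}\big)^2$, which is less than $1$ because $p_u$ is not uniform. The Bhattacharyya bound on the pairwise error is

$$\big(1-(1-a^d)(1-b)\big)^M\le e^{-c\gamma dM}.$$

There are at most $N^d$ competitors at distance $d$. Their total contribution is at most $\sum_{d\ge1}(Ne^{-c\gamma M})^d$, which tends to zero because $\gamma M/L\to\infty$. Let $\varepsilon\to0$. $\blacksquare$

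Propositions 4 and 5 prove (2). Since $P_{\rm e}$ is nonincreasing in $M$ and $\kappa$ is finite but unbounded, they also give the following.

**Corollary 1.** *If $\gamma\ln N\to\infty$, then $P_{\rm e}\to0$ if and only if $M/\ln^2N\to\infty$.*

### C. Discussion

*No sharp threshold.* For the ergodic sources of [3], the self-information concentrates and determines a critical compression ratio. Here its normalized limit is random. By Proposition 2,

$$0<\Pr\{\kappa>2\rho\}<\Pr\{\Gamma(F)\ne\emptyset\}\qquad\text{for every }\rho>0 .$$

Any positive multiple of $\ln^2N$ measurements recovers some nonconstant sign patterns, and no multiple recovers almost all of them.

*The constant is not proportional to the nodal length.* The expected length of $\Gamma(F)$ is proportional to $\lambda$, by stationarity. In contrast,

$$\mathbb E[\kappa]\le C\lambda/\ln\lambda\qquad(\lambda\ge2), \tag{10}$$

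with $C$ absolute. To prove this, note that $e^{-|z|^2/2}F(z)$ is a centered Gaussian variable in $\mathbb C$ with unit second moment. So $\mathbb E\ln|F(z)|=|z|^2/2+O(1)$ uniformly. By the Poincaré–Lelong formula, the area measure of $Z(F)$ is $(2\pi)^{-1}\Delta\ln|F|$. Its expected mass in a unit cube of $\mathbb C^2$ is therefore bounded.

Use the test function $\chi_1(x)\chi_2(y)$ at $z=x+iy$. Here $\chi_1$ falls linearly from $1$ to $0$ on $r\le|x|\le2r$, and $\chi_2$ falls linearly in $\ln|y|$ from $1$ to $0$ on $1\le|y|\le r$. Summing the supremum of its squared gradient over unit cubes gives $O(r^2/\ln r)$, which is (10).

*Sensing noise.* In [3], this source is presented in connection with exact recovery under sensing noise. Zero entropy rate does not suffice for that purpose. Suppose each bit passes independently through a channel with

$$\vartheta=\sum_x\min\{p(x\mid0),p(x\mid1)\}>0 .$$

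Then $\liminf P_{\rm e}>0$, even if the sink receives all $N$ noisy readings.

Indeed, the laws of $F$ and $F+1/N$ differ by $O(1/N)$ in total variation. Any decoder thus has the same error probability under both, up to $o(1)$. When $\Gamma(F)\ne\emptyset$, the coarea formula shows that the number of sensors with $-1/N\le F(S_n)<0$ is asymptotically Poisson with positive mean, given $F$. With probability bounded away from zero, the two fields therefore give patterns differing in exactly one bit. On that event, the two conditional error probabilities sum to at least $\vartheta$.

## VII. Conclusions and Future Work

The Gaussian sensor field of [3] carries $(\kappa/2+o(1))\ln^2N$ nats. The constant is a conformal invariant of the real zero line inside the whole complex zero curve. Its distribution gives the limiting MAP error probability for noisy links and for sensing matrices of any density $\gamma\gg1/\ln N$.

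We have not found a closed form for $\mathbb E[\kappa]$, nor shown that the order in (10) is sharp. We have also not excluded atoms of $\kappa$ in $(0,\infty)$; doing so would give (2) for every $\rho>0$. Multilevel quantizers and higher dimensions are natural next cases.

## Appendix A: Proof of Lemma 1

The Cauchy–Schwarz inequality gives $|F(z)|\le\big(\sum_\alpha2^{-|\alpha|}\xi_\alpha^2\big)^{1/2}e^{|z|^2}$, and the series is almost surely finite.

Bulinskaya's lemma [21, Ch. 6] states that a $C^1$ random map from a $d$-dimensional domain to $\mathbb R^{d'}$, with $d'>d$ and locally uniformly bounded one-point densities, almost surely has no zero. Apply it to:

* $(F,\nabla F)$ on $\mathbb R^2$, with $(d,d')=(2,3)$;
* $(F,\nabla F)$ on $\mathbb C^2\setminus\mathbb R^2$, with $(d,d')=(4,6)$;
* $F$ and its tangential derivative on $\partial D$, with $(d,d')=(1,2)$.

Each of these Gaussian vectors is nondegenerate, because real polynomials realize all its possible values. At a nonreal point $z$, interpolate the desired jet at $z$ and its conjugate at $\bar z$, and take real parts of the coefficients. $\blacksquare$

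## Appendix B: A Second Moment Bound

**Lemma 5.** *For $N\ge3$, $\mathbb E[\imath_N^2]\le CL^4$, with $C$ depending only on $r$.*

*Proof.* For large $\tau$, let $\mathcal A_\tau$ be the set of real entire $f$ such that

$$\sup_{|z_1|,|z_2|\le30r}|f|\le\tau,\qquad\min_{a\in[-r,r]}\ \max_{|z_2|\le r}|f(a,z_2)|\ge1/\tau .$$

*Step 1: for every $k$, $\Pr\{F\notin\mathcal A_\tau\}\le C_k\tau^{-k}$.* The first condition fails with probability at most $e^{-c\tau^2}$. Suppose it holds and the second fails. Then $\max_{|z_2|\le r}|F(a,z_2)|\le C/\tau$ at some point $a$ of a grid of mesh $\tau^{-2}$. The first $k+2$ Taylor coefficients of $F(a,\cdot)$ are then $O(1/\tau)$. They are independent Gaussian variables with variances $e^{a^2}/j!$. A union bound over the grid proves the claim.

*Step 2: a short list of sign sets.* Let $f\in\mathcal A_\tau$ and $a\in[-r,r]$. Cartan's minimum modulus theorem [22, Ch. I] states the following. If $\varphi$ is holomorphic on $|\zeta|\le2eR$ with $\varphi(0)=1$, then $|\varphi|\ge(\max|\varphi|)^{-C(\epsilon)}$ on $|\zeta|\le R$, outside disks whose radii sum to at most $\epsilon R$.

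Apply it to $f(a,\cdot)$, centered and normalized at a maximum point in $|z_2|\le r$, with $R=4r$ and $\epsilon=1/16$. It gives $\varrho\in[2r,3r]$ with $|f(a,z_2)|\ge\tau^{-C}$ on $|z_2|=\varrho$. Hence $f$ has no zero on $\{|z_1-a|\le2\delta,\ |z_2|=\varrho\}$, where $\delta=\tau^{-C_1}$. By Jensen's formula, $f(a,\cdot)$ has $\nu\le C\ln\tau$ zeros inside this circle.

Weierstrass preparation on the corresponding bidisk gives $f=UP$, with $U$ zero-free and

$$P=z_2^\nu+\sum_{j<\nu}c_j(z_1)z_2^j,\qquad|c_j|\le(1+3r)^\nu .$$

Both factors are real at real points. So $U$ has constant sign on the rectangle $[a-\delta,a+\delta]\times[-r,r]$.

If $\nu\ge1$, expand each $c_j$ in powers of $(z_1-a)/(2\delta)$, keep $C\nu L$ terms, and round each coefficient to $C\nu L$ binary digits. This approximates $P$ within $N^{-4\nu}$ on the rectangle, by one of at most $e^{C\nu^3L^2}$ fixed polynomials. The signs can differ only where $|P|\le N^{-4\nu}$.

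By Pólya's inequality, a monic polynomial of degree $\nu$ has modulus at most $\epsilon^\nu$ on a real set of length at most $4\epsilon$. The signs therefore differ on length at most $4N^{-4}$ of each vertical line.

Cover $D$ by $O(1/\delta)$ such rectangles. We obtain a fixed list of at most $\exp(\tau^{C_2}L^2)$ subsets of $D$. For every $f\in\mathcal A_\tau$, the set $\{f\ge0\}\cap D$ differs from one of them by area at most $CN^{-4}$.

*Step 3: tails.* Given $S^N$, the list determines at most $\exp(\tau^{C_2}L^2)$ bit patterns. The probability that $\Theta^N$ is not among them is at most $C_k\tau^{-k}+CN^{-3}$. The listed patterns with self-information above $2\tau^{C_2}L^2$ have total probability at most $\exp(-\tau^{C_2}L^2)$. Taking $k\ge3C_2$ gives

$$\Pr\{\imath_N>xL^2\}\le C(x^{-3}+N^{-3})\qquad(x\ge1).$$

Since there are only $2^N$ patterns, also $\Pr\{\imath_N>t\}\le e^{N-t}$. Use the first bound for $t\le2N$ and the second for $t>2N$ in $\mathbb E[\imath_N^2]=\int_0^\infty2t\Pr\{\imath_N>t\}\,dt$. $\blacksquare$
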